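\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,fullpage}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\ldim}{Ldim}

\begin{document}

\title{A Short Proof that Littlestone Dimension\\ Characterizes Agnostic Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blondal, Gao, Hatami, and Hatami (COLT 2025), and independently Hopkins and Moran (ICML 2025), characterized the hypothesis classes that have a globally stable agnostic learner when the stability parameter may vary with the excess error. These are the classes of finite Littlestone dimension, and for all other classes stability fails already on realizable distributions.

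We give a short proof of both directions whose only external ingredient is Ramsey's theorem.

First, we derive the impossibility result from one union bound and one colouring. The argument needs no differential privacy, boosting, concentration inequality, or packing bound.

Second, we simplify the tournament of Bun, Livni, and Moran (FOCS 2020) so that a single inequality gives both its stability and its accuracy, directly in the agnostic setting. For a class of Littlestone dimension $d$, the resulting learner reads at most $2^d$ examples, whatever the excess error.
\end{abstract}

\section{Introduction}

We study binary classification in the PAC model. A \emph{hypothesis} is a function $h:X\to\set{0,1}$ on a domain $X$, and a \emph{hypothesis class} is a nonempty set $\cH\subseteq\set{0,1}^X$. For a distribution $\cD$ on the set $X\times\set{0,1}$ of \emph{examples}, the \emph{population losses} of $h$ and of $\cH$ are
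\[
\cL_\cD(h)\coloneqq\Pr_{(\bm x,\bm y)\sim\cD}[h(\bm x)\neq\bm y]
\qquad\text{and}\qquad
\cL_\cD(\cH)\coloneqq\inf_{h\in\cH}\cL_\cD(h).
\]
The distribution is \emph{realizable} if $\cL_\cD(\cH)=0$. A \emph{learning rule} $\bm\cA$ assigns to each finite sequence $S$ of examples a random hypothesis $\bm\cA(S)$, which need not lie in $\cH$. Random objects are set in boldface, and $[n]\coloneqq\set{1,\dots,n}$.\footnote{As usual in this area, we take the events under discussion to be measurable. This is automatic when $\cD$ has countable support. All distributions in Section~\ref{sec:lower} have finite support.}

\paragraph{Global stability.} Bun, Livni, and Moran~\cite{BLM20} introduced global stability as a step towards private learning. It asks that one accurate hypothesis be returned with a probability that is bounded below independently of the distribution. We use the version in which this bound may depend on the accuracy.

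\begin{definition}[$\rho$-Global Stability, \cite{CCMY24,BGHH25}]\label{def:stability}
Let $\rho:(0,1)\to(0,1)$. A class $\cH$ is \emph{agnostically $\rho$-global stable} if some learning rule $\bm\cA$ has the following property. For each $\epsilon\in(0,1)$ there is a sample size $n$ such that every distribution $\cD$ admits a hypothesis $h\in\set{0,1}^X$ with
\[
\cL_\cD(h)\le\cL_\cD(\cH)+\epsilon
\qquad\text{and}\qquad
\Pr_{\bm S\sim\cD^n}[\bm\cA(\bm S)=h]\ge\rho(\epsilon).
\]
If this is required only of realizable $\cD$, the class is called \emph{$\rho$-global stable}.
\end{definition}

\paragraph{Dependence on the excess error.} On realizable distributions, a constant $\rho$ is achievable whenever the Littlestone dimension $\ldim(\cH)$ is finite~\cite{BLM20}. Chase, Chornomaz, Moran, and Yehudayoff~\cite{CCMY24} showed that in the agnostic setting a constant $\rho$ forces $\cH$ to be finite, and they asked what happens for a general function $\rho$. Blondal, Gao, Hatami, and Hatami~\cite{BGHH25} and Hopkins and Moran~\cite{HM25} independently found the answer.

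\begin{theorem}[Main Theorem, \cite{BGHH25,HM25}]\label{thm:main}
The following hold for every hypothesis class $\cH$.
\begin{itemize}
\item[(i)] If $\ldim(\cH)=\infty$, there is no $\rho:(0,1)\to(0,1)$ for which $\cH$ is $\rho$-global stable.
\item[(ii)] If $\ldim(\cH)<\infty$, there is a $\rho:(0,1)\to(0,1)$ for which $\cH$ is agnostically $\rho$-global stable.
\end{itemize}
\end{theorem}

Our contribution is a simpler proof of Theorem~\ref{thm:main}. Apart from Ramsey's theorem, everything that we use is proved below.

\paragraph{Relation to earlier proofs of (i).} Blondal \emph{et al.}~\cite{BGHH25} convert a stable learner into a list-replicable one and boost its success probability. They pass to thresholds by a theorem of Shelah~\cite{She78}, and use Ramsey's theorem to make the learner's prediction probabilities nearly order-invariant. They then restrict attention to well-spread samples, locate a jump in these probabilities, and finish with a volume argument. Hopkins and Moran~\cite{HM25} instead convert a stable learner into a differentially private one, boost it, and invoke the lower bound of Alon, Livni, Malliaris, and Moran~\cite{ALMM19}. That bound also proceeds through thresholds, Ramsey's theorem, and a jump. Dharangutte and Sanyal~\cite{DS26a} recently replaced its final step with the discrete Hilbert inequality.

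We keep the passage to thresholds and the use of Ramsey's theorem, which entered the subject through~\cite{Bun16,ALMM19}, and we remove all the other steps. The new ingredient is the colouring. In place of prediction probabilities, it records the \emph{position} of the stable hypothesis in the short lists of frequent outputs that arise when one example is deleted. A monochromatic set then gives a contradiction at once. The idea was suggested by the canonical Ramsey theorem of Erd\H{o}s and Rado~\cite{ER50}, which classifies functions of tuples by the coordinates on which they depend. We do not use that theorem itself.

Deletion of examples also underlies the \emph{stable radius} of Dharangutte and Sanyal~\cite{DS26b}, and the conditioning step in our Claim~\ref{claim:delete} appears in their work. Their lower bound on the stable radius in terms of the Littlestone dimension offers another route to (i). That bound is a stronger, quantitative statement, which has to handle probability mass spread over many hypotheses. Our colouring exploits the fact that a single hypothesis carries the mass.

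\paragraph{Relation to earlier proofs of (ii).} Both original proofs are reductions to a theorem on the realizable case. Blondal \emph{et al.} use the learner of~\cite{BLM20}. Hopkins and Moran use that of Ghazi, Golowich, Kumar, and Manurangsi~\cite{GGKM21} and, following~\cite{HKLM22}, run it on all the labellings that $\cH$ induces on an unlabelled sample. More recently, Moran and Yan~\cite{MY26} developed a rank function and counting bounds for Littlestone classes, which give nearly optimal private learners.

Our learner takes its central idea from the tournament of~\cite{BLM20}: when two runs of Littlestone's algorithm~\cite{Lit88} disagree at a point, guessing the label of that point forces a mistake. The simplification is to guess at \emph{every} step and never to retry. This removes the rejection sampling of~\cite{BLM20}, the analysis of its cost, and the separate generalization argument. As in~\cite{HKLM22}, the candidate hypotheses do not depend on the labels, and for this reason we need no reduction to the realizable case. Our function $\rho$ is polynomial in $\epsilon$, while that of~\cite{BGHH25} is exponentially small in $1/\epsilon$. The bound in~\cite{HM25} is also polynomial and has a better dependence on the dimension than ours.

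\subsection{Preliminaries: Littlestone Dimension and Ramsey's Theorem}

A \emph{mistake tree over $Y\subseteq X$} is a complete binary tree with a point of $Y$ at each internal node. In a tree of depth $d$, a path from the root to a leaf determines examples $(x_1,b_1),\dots,(x_d,b_d)$. Here $x_i$ is the point at the $i$th node, and $b_i$ is $0$ or $1$ according as the path turns left or right there. A set $V$ of hypotheses \emph{shatters} the tree if, for each such path, some member of $V$ agrees with all its examples. In particular, $V$ shatters the tree of depth $0$ exactly when $V\neq\emptyset$.

\begin{definition}[Littlestone Dimension]
Let $\ldim_Y(V)$ be the supremum of the depths of the mistake trees over $Y$ that $V$ shatters, with $\ldim_Y(\emptyset)\coloneqq-1$. The \emph{Littlestone dimension} of $V$ is $\ldim(V)\coloneqq\ldim_X(V)$.
\end{definition}

Write $V_{x,b}\coloneqq\set{h\in V:h(x)=b}$. Both parts of the proof use the following observation.

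\begin{lemma}[\cite{Lit88}]\label{lem:drop}
If $0\le\ldim_Y(V)<\infty$ and $x\in Y$, then $\ldim_Y(V_{x,b})<\ldim_Y(V)$ for some $b\in\set{0,1}$.
\end{lemma}
\begin{proof}
Otherwise $V_{x,0}$ and $V_{x,1}$ each shatter a tree over $Y$ of depth $\ldim_Y(V)$. Joining these trees under the root $x$ gives a deeper tree over $Y$ that $V$ shatters, a contradiction.
\end{proof}

We need Ramsey's theorem only in the following special case.

\begin{theorem}[\cite{Ram30}]\label{thm:ramsey}
For all positive integers $m$ and $q$ there is an $N$ such that, whenever the $m$-element subsets of $[N]$ are coloured with at most $q$ colours, some $(m+1)$-element subset of $[N]$ has all its $m$-element subsets of the same colour.
\end{theorem}

\section{Theorem~\ref{thm:main}~(i): Infinite Littlestone dimension rules out stability}\label{sec:lower}

We show that on some realizable distribution, no frequent output of the learner does better than a coin toss. Theorem~\ref{thm:main}~(i) follows by taking any one $\epsilon<1/2$ in Definition~\ref{def:stability}.

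\begin{theorem}\label{thm:lower}
Suppose $\ldim(\cH)=\infty$. For every learning rule $\bm\cA$, sample size $n$, and number $\rho\in(0,1)$, there is a realizable distribution $\cD$ such that every hypothesis $h$ with $\Pr_{\bm S\sim\cD^n}[\bm\cA(\bm S)=h]\ge\rho$ has $\cL_\cD(h)\ge1/2$.
\end{theorem}

The assumption on $\cH$ enters only through the classical fact that $\cH$ contains arbitrarily many thresholds. For completeness we include the standard argument (see~\cite{Hod97,ALMM19}).

\begin{proposition}[Thresholds, \cite{She78}]\label{prop:thresholds}
If $\ldim(\cH)=\infty$, then for every $N$ there are distinct points $x_1,\dots,x_N\in X$ such that, for each $t\in[N-1]$, some member of $\cH$ equals $0$ on $x_1,\dots,x_t$ and $1$ on $x_{t+1},\dots,x_N$.
\end{proposition}
\begin{proof}
We first show, by induction on $d$, that if $V$ shatters a tree of depth $d$ over $Y\cup Z$, then
\begin{equation}\label{eq:split}
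\ldim_Y(V)+\ldim_Z(V)\ge d.
\end{equation}
This is clear if $d=0$ or if either term is infinite. Otherwise let $x$ be the point at the root, say $x\in Y$, and take $b$ from Lemma~\ref{lem:drop}. The class $V_{x,b}$ shatters a subtree of depth $d-1$, so induction gives $(\ldim_Y(V)-1)+\ldim_Z(V)\ge d-1$.

Let $r\coloneqq2N$. Starting from $V_0\coloneqq\cH$ and $Y_0\coloneqq X$, we construct decreasing sequences of sets with $\ldim_{Y_i}(V_i)\ge2^{r-i}-1$. At step $i\in[r]$, pick any $g_i\in V_{i-1}$. By~\eqref{eq:split}, there is a bit $b_i$ such that $V_{i-1}$ shatters a tree of depth $2^{r-i}$ over $Y_i\coloneqq\set{x\in Y_{i-1}:g_i(x)=b_i}$. Let $x_i$ be the point at its root. Then $V_i\coloneqq\set{g\in V_{i-1}:g(x_i)\neq b_i}$ shatters a subtree of depth $2^{r-i}-1$, as required.

By construction, $g_i(x_j)=b_i$ for $j\ge i$, and $g_i(x_j)\neq b_j$ for $j<i$. Keep $N$ indices on which $b_i$ takes the same value $b$. Among these, $g_i(x_j)=b$ if and only if $j\ge i$. The corresponding points are therefore distinct, and they have the required property in their given order if $b=1$, and in the reverse order if $b=0$.
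\end{proof}

Here is the idea behind Theorem~\ref{thm:lower}. Take a set $T$ of many more than $n$ threshold points, and label its lower half $0$ and its upper half $1$. A sample rarely contains any given point of $T$, so the stable hypothesis for $T$ remains a frequent output when that point is deleted. The other points thus determine this hypothesis up to a bounded number of choices. Ramsey's theorem makes the choices consistent, and we can then move the points of $T$ one at a time without changing the hypothesis. This will force the hypothesis to be constant on $T$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the statement fails for $\bm\cA$, $n$, and $\rho$. For each finitely supported distribution $\cD$, define
\[
P_\cD(h)\coloneqq\Pr_{\bm S\sim\cD^n}[\bm\cA(\bm S)=h]
\qquad\text{and}\qquad
\Lambda(\cD)\coloneqq\set{h\in\set{0,1}^X:P_\cD(h)\ge\rho/2}.
\]
The list $\Lambda(\cD)$ has at most $2/\rho$ members. Fix an ordering of it, depending only on $\cD$.

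Choose an even $m\ge2$ with $n/m\le\rho/2$, and let $N$ be given by Theorem~\ref{thm:ramsey} for $q\coloneqq\lceil4/\rho\rceil^m$. Identify the $N$ points of Proposition~\ref{prop:thresholds}, in order, with $[N]$. For an $m$-element set $T=\set{x_1<\dots<x_m}\subseteq[N]$, let $\cD_T$ be the uniform distribution on the examples
\[
(x_1,0),\ \dots,\ (x_{m/2},0),\ (x_{m/2+1},1),\ \dots,\ (x_m,1),
\]
and let $\cD_{T,i}$ be the uniform distribution on the same examples with the $i$th one deleted. Since $\cD_T$ is realizable, we can fix a hypothesis $h_T$ with
\begin{equation}\label{eq:hT}
P_{\cD_T}(h_T)\ge\rho\qquad\text{and}\qquad\cL_{\cD_T}(h_T)<1/2.
\end{equation}

\begin{claim}\label{claim:delete}
For every $i\in[m]$, we have $h_T\in\Lambda(\cD_{T,i})$.
\end{claim}
\begin{proof}
A sample from $\cD_T^n$ contains the $i$th example with probability at most $n/m\le\rho/2$. Conditioned on avoiding that example, it has distribution $\cD_{T,i}^n$. Hence $\rho\le P_{\cD_T}(h_T)\le\rho/2+P_{\cD_{T,i}}(h_T)$.
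\end{proof}

Colour $T$ by recording, for each $i\in[m]$,
\begin{itemize}
\item[(a)] the position of $h_T$ in the list $\Lambda(\cD_{T,i})$, and
\item[(b)] the value of $h_T$ at the $i$th smallest element of $T$.
\end{itemize}
There are at most $q$ colours. Hence there is a set $U=\set{u_0<u_1<\dots<u_m}\subseteq[N]$ for which the sets $T_i\coloneqq U\setminus\set{u_i}$, $0\le i\le m$, all have the same colour.

Let $i\in[m]$. Listed in increasing order, $T_{i-1}$ and $T_i$ differ only in the $i$th place, where $T_{i-1}$ has $u_i$ and $T_i$ has $u_{i-1}$. Therefore $\cD_{T_{i-1},i}=\cD_{T_i,i}$. By (a), the hypotheses $h_{T_{i-1}}$ and $h_{T_i}$ occupy the same position in the same list, so they are equal. Thus $h_{T_0},\dots,h_{T_m}$ are all one hypothesis $h$.

Now (b), applied to $T_{i-1}$ and $T_i$, gives $h(u_i)=h(u_{i-1})$ for every $i\in[m]$. So $h$ is constant on $U$, and its loss on $\cD_{T_0}$ is exactly $1/2$. This contradicts~\eqref{eq:hT}.
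\end{proof}

\section{Theorem~\ref{thm:main}~(ii): A stable learner in finite Littlestone dimension}\label{sec:upper}

We prove Theorem~\ref{thm:main}~(ii) with explicit parameters.

\begin{theorem}\label{thm:upper}
If $\ldim(\cH)=d<\infty$, then $\cH$ is agnostically $\rho$-global stable with sample size $n=2^d$ and
\[
\rho(\epsilon)=\frac{1}{2(d+1)}\left(\frac{\epsilon}{8}\right)^{2^d-1}.
\]
\end{theorem}

The learner maintains a subclass of $\cH$ and a predictor for that subclass. In each round it picks a point and bets that the predictor disagrees there with an unknown near-optimal hypothesis $h^*\in\cH$. Each bet lowers the Littlestone dimension, so $d+1$ bets cannot all be won. There is therefore a round in which the bet is unlikely to be won. A bet on a random point is unlikely to be won only if the predictor is close to $h^*$. A bet on a point where two independent runs disagree is unlikely to be won only if the runs seldom disagree. We mix the two kinds of bets to obtain accuracy and stability in the same round.

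\begin{proof}
For every nonempty $V\subseteq\cH$, Lemma~\ref{lem:drop} lets us fix a hypothesis $f_V$ such that, for all $x\in X$, the subclass
\[
V^x\coloneqq\set{h\in V:h(x)\neq f_V(x)}
\]
satisfies $\ldim(V^x)<\ldim(V)$. This is the predictor behind Littlestone's Standard Optimal Algorithm. Let $f_\emptyset$ be arbitrary, and let $\emptyset^x\coloneqq\emptyset$. For every two hypotheses $f$ and $f'$, fix a point $z(f,f')=z(f',f)$ at which they differ, choosing any point if $f=f'$.

Given examples from a distribution $\cD$, we define random subclasses $\bm V_0,\bm V_1,\dots$ of $\cH$. Set $\bm V_0\coloneqq\cH$, and generate $\bm V_{k+1}$ as follows.
\begin{enumerate}
\item Generate two independent copies $\bm V$ and $\bm W$ of $\bm V_k$, and let $\bm z\coloneqq z(f_{\bm V},f_{\bm W})$.
\item Draw a fresh example $(\bm x,\bm y)\sim\cD$.
\item Let $\bm V_{k+1}$ be $\bm V^{\bm x}$ or $\bm V^{\bm z}$, according to an independent fair coin.
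\end{enumerate}
By induction, generating $\bm V_k$ takes $2^k-1$ examples, and $\bm V_k$ is either empty or of dimension at most $d-k$. In particular, $\bm V_{d+1}=\emptyset$. The learning rule $\bm\cA$ picks $k\in\set{0,\dots,d}$ uniformly at random, generates $\bm V_k$ from its sample, and outputs $f_{\bm V_k}$.

To analyze it, fix $\cD$ and $\epsilon\in(0,1)$, and choose $h^*\in\cH$ with $\cL_\cD(h^*)\le\cL_\cD(\cH)+\epsilon/2$. Define
\[
p_k\coloneqq\Pr[h^*\in\bm V_k]
\qquad\text{and}\qquad
\Delta(f)\coloneqq\Pr_{(\bm x,\bm y)\sim\cD}[f(\bm x)\neq h^*(\bm x)].
\]
Since $p_0=1$ and $p_{d+1}=0$, there is a smallest $k\in\set{0,\dots,d}$ with
\begin{equation}\label{eq:stall}
p_{k+1}<\frac{\epsilon}{8}\,p_k^2.
\end{equation}
For $j<k$ we have $p_{j+1}\ge(\epsilon/8)p_j^2$, and so $p_k\ge(\epsilon/8)^{2^k-1}\ge(\epsilon/8)^{2^d-1}$. Let $\bm g$ and $\bm g'$ be independent, each distributed as $f_{\bm V_k}$ conditioned on the event $h^*\in\bm V_k$.

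\begin{claim}\label{claim:step}
We have
\[
p_{k+1}\ge\frac{p_k}{2}\,\Ex[\Delta(\bm g)]+\frac{p_k^2}{4}\,\Pr[\bm g\neq\bm g'].
\]
\end{claim}
\begin{proof}
By construction, $p_{k+1}$ is the average of $\Pr[h^*\in\bm V^{\bm x}]$ and $\Pr[h^*\in\bm V^{\bm z}]$. Since $\bm x$ is independent of $\bm V$,
\[
\Pr[h^*\in\bm V^{\bm x}]
=\Pr[h^*\in\bm V\text{ and }f_{\bm V}(\bm x)\neq h^*(\bm x)]
=p_k\Ex[\Delta(\bm g)].
\]
Next, the event that $h^*\in\bm V\cap\bm W$ and $f_{\bm V}\neq f_{\bm W}$ has probability $p_k^2\Pr[\bm g\neq\bm g']$. On this event one of $f_{\bm V}$ and $f_{\bm W}$ differs from $h^*$ at $\bm z$, so $h^*\in\bm V^{\bm z}$ or $h^*\in\bm W^{\bm z}$. The last two events are equally likely, because exchanging $\bm V$ and $\bm W$ changes neither $\bm z$ nor their joint distribution. Hence
\[
\Pr[h^*\in\bm V^{\bm z}]\ge\frac{p_k^2}{2}\,\Pr[\bm g\neq\bm g'].\qedhere
\]
\end{proof}

Comparing each term in Claim~\ref{claim:step} with~\eqref{eq:stall} gives
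\[
\Pr[\bm g\neq\bm g']<\frac{\epsilon}{2}<\frac12
\qquad\text{and}\qquad
\Ex[\Delta(\bm g)]<\frac{\epsilon}{4}.
\]
By the first bound and averaging over $\bm g'$, some hypothesis $h$ has $\Pr[\bm g=h]>1/2$. The second bound then forces $\Delta(h)<\epsilon/2$. Consequently,
\[
\cL_\cD(h)\le\cL_\cD(h^*)+\Delta(h)\le\cL_\cD(\cH)+\epsilon
\]
and
\[
\Pr_{\bm S\sim\cD^n}[\bm\cA(\bm S)=h]\ge\frac{p_k\Pr[\bm g=h]}{d+1}\ge\frac{p_k}{2(d+1)}\ge\rho(\epsilon).\qedhere
\]
\end{proof}

\begin{remark}
The rule $\bm\cA$ never looks at a label. This is possible because Definition~\ref{def:stability} constrains only one frequent output. Labels are needed if the output should also be accurate with high probability. For that purpose one runs the rule many times and tests its frequent outputs on fresh examples, as in the passage from stability to list-replicability in~\cite{CMY23,BGHH25}.
\end{remark}

\end{document}
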